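# THE OPTIMAL VARIANCE CONSTANT IN MASSART'S LEFT TAIL INEQUALITY FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $Z$ be the supremum of the absolute value of an empirical process with independent summands bounded by $b$ and maximal variance $\sigma^2$. Massart proved that $Z$ exceeds $(1-\varepsilon)\mathbb E[Z]-\sigma\sqrt{2\kappa'x}-C'bx$ with probability at least $1-e^{-x}$, where $\kappa'=5.4$ and $C'$ depends on $\varepsilon$. The work of Klein and Rio lowers $\kappa'$ to $1$. For each $\varepsilon\in(0,1)$ we compute the infimum of the constants $\kappa'$ for which some finite $C'$ works. For centered summands it equals $\max\{1-2\varepsilon,\rho(\varepsilon)\}^2$, where $\rho$ is an explicit function attached to the chi-square distribution. The two terms exchange roles at $\varepsilon\approx0.350$. The infimum is $\rho(\varepsilon)^2<1/2$ for symmetric summands and $(1-\varepsilon)^2$ without centering. The lower bounds come from i.i.d. examples. We also obtain the best exponent for $\mathbb P[Z\le t\,\mathbb E[Z]]$ in the limit of small $b\,\mathbb E[Z]/\sigma^2$.

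*AMS subject classifications.* Primary 60E15; secondary 60F10, 60G15.

*Key words and phrases.* Concentration inequalities, empirical processes, lower deviations, optimal constants, weak transport.

## 1. Introduction.

Let $Z=\max_u|G_u|$, where $G$ is a centered Gaussian vector whose coordinates have maximal variance $\sigma^2>0$. Gaussian concentration gives, for all $x>0$,

$$\mathbb P\big[Z\ge\mathbb E[Z]+\sigma\sqrt{2x}\big]\le e^{-x}\quad\text{and}\quad\mathbb P\big[Z\le\mathbb E[Z]-\sigma\sqrt{2x}\big]\le e^{-x}.\tag{1}$$

Talagrand [19] found the counterpart of these bounds for empirical processes, and much subsequent work has aimed at recovering the term $\sigma\sqrt{2x}$ in that setting. On the right tail, a single coordinate shows that one can do no better. This example says nothing about the left tail, because the absolute value of a single centered variable has no room to fall far below its mean. We determine the best variance term on the left tail, in the formulation introduced by Massart [14].

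### 1.1. *Massart's inequalities.*

Let $\xi_1,\dots,\xi_n$ be independent random variables and let $\mathscr F$ be a countable class of measurable functions with values in $[-b,b]$. We set

$$Z=\sup_{f\in\mathscr F}\Big|\sum_{i=1}^nf(\xi_i)\Big|,\qquad\sigma^2=\sup_{f\in\mathscr F}\sum_{i=1}^n\operatorname{Var}f(\xi_i),$$

and we distinguish three nested cases.

- In the *general* case nothing more is assumed.
- In the *centered* case, $\mathbb E[f(\xi_i)]=0$ for all $i$ and $f$. The usual recentered process is of this form, after replacing $\xi_i$ by $(i,\xi_i)$ and $b$ by $2b$.
- In the *symmetric* case, each process $(f(\xi_i))_{f\in\mathscr F}$ has the same law as its negative. This covers Rademacher processes and symmetrized empirical processes.

**THEOREM 1** (Massart [14]). *For all positive $\varepsilon$ and $x$,*

$$\mathbb P\big[Z\ge(1+\varepsilon)\mathbb E[Z]+\sigma\sqrt{2\kappa x}+Cbx\big]\le e^{-x},\tag{2}$$

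$$\mathbb P\big[Z\le(1-\varepsilon)\mathbb E[Z]-\sigma\sqrt{2\kappa'x}-C'bx\big]\le e^{-x},\tag{3}$$

*with $\kappa=4$, $C=2.5+32/\varepsilon$, $\kappa'=5.4$ and $C'=2.5+43.2/\varepsilon$.*

Massart stressed that the constant in the variance term matters most for statistical applications, and he conjectured that (2) holds with $\kappa=1$. This was confirmed by Rio [18] and Bousquet [1] for identically distributed variables, and by Klein and Rio [10] for independent ones. The value $\kappa=1$ is optimal for every $\varepsilon$, even in the symmetric case.

On the left tail, following Klein [9], Klein and Rio proved in the centered case that

$$\mathbb P\Big[Z\le\mathbb E[Z]-\sqrt{2x(\sigma^2+2b\,\mathbb E[Z])}-bx\Big]\le e^{-x}.\tag{4}$$

This gives (3) with $\kappa'=1$. Since $Z\ge0$, one may also use (3) with a smaller $\varepsilon$ and scale the threshold down, which gives every $\kappa'>(1-\varepsilon)^2$. To our knowledge, no smaller value has been obtained, even for Rademacher processes.

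Call $\kappa'\ge0$ *admissible* for $\varepsilon$, in one of the three cases, if there is a finite $C'=C'(\varepsilon,\kappa')$ such that (3) holds for all $x>0$ and all processes belonging to that case. Our problem is the following.

(Q) What is the infimum of the admissible constants?

### 1.2. *Lower deviations for Gaussian measures.*

For Gaussian vectors, the second bound in (1) is known to be improvable. The Poincaré inequality for even functions of Cordero-Erausquin, Fradelizi and Maurey [4], applied to the measures tilted by $e^{-\lambda Z}$, allows one to replace $\sigma\sqrt{2x}$ by $\sigma\sqrt x$. Latała and Oleszkiewicz [11] proved that $\mathbb P[Z\le tM]\le\frac12(2t)^{M^2/(4\sigma^2)}$ for $0<t\le1$, where $M$ is the median. Bounds in terms of finer parameters are due to Paouris and Valettas [17] and to Mourtada [15].

These results do not pass to empirical processes through the central limit theorem. Admissibility requires uniformity in $\mathscr F$, and a large class may keep a non-Gaussian part however small $b/\sigma$ is. In fact, we shall see that this part changes the answer in the centered case.

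### 1.3. *The optimal constants.*

For $t,\varepsilon\in(0,1)$, define

$$w(t)=\sqrt{t^2-1-2\log t},\qquad\rho(\varepsilon)=\sup_{0<t<1}\frac{1-\varepsilon-t}{w(t)},\tag{5}$$

and

$$\kappa_{\rm gen}(\varepsilon)=(1-\varepsilon)^2,\qquad\kappa_{\rm cen}(\varepsilon)=\max\{1-2\varepsilon,\rho(\varepsilon)\}^2,\qquad\kappa_{\rm sym}(\varepsilon)=\rho(\varepsilon)^2.$$

The subscript $*$ will stand for the case under consideration. The letter $L$ denotes positive absolute constants, which may change from line to line.

**THEOREM 2.** *Let $0<\varepsilon<1$. In each of the three cases, the infimum of the admissible constants is $\kappa_*(\varepsilon)$. More precisely:*

(i) *If $\kappa_*(\varepsilon)<\kappa'\le1$, then (3) holds for all $x>0$ with*

$$C'=\exp\Big(\frac{L}{\varepsilon(\kappa'-\kappa_*(\varepsilon))}\Big).$$

(ii) *If $0\le\kappa'<\kappa_*(\varepsilon)$, then for every finite $C'$, inequality (3) fails for some $x>0$ and some process of that case with identically distributed $\xi_i$ and finite $\mathscr F$.*

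Here are some rounded values.

| $\varepsilon$ | general | centered | symmetric |
|---|---|---|---|
| $\to0$ | 1 | 1 | 0.5 |
| 0.1 | 0.81 | 0.64 | 0.253 |
| 0.25 | 0.563 | 0.25 | 0.136 |
| 0.5 | 0.25 | 0.044 | 0.044 |

By Lemma 5 below, the equation $\rho(\varepsilon)=1-2\varepsilon$ has a unique solution $\varepsilon_0$, and the supremum defining $\rho(\varepsilon_0)$ is attained at a unique point $t_0<1/2$. Numerically, $\varepsilon_0\approx0.350$ and $t_0\approx0.187$. Put $w_{\rm gen}(t)=1-t$, $w_{\rm sym}=w$ and

$$w_{\rm cen}(t)=\begin{cases}w(t),&0<t\le t_0,\\[2pt]\dfrac12+\dfrac{1/2-t}{1-2\varepsilon_0},&t_0\le t\le1/2,\\[6pt]1-t,&1/2\le t<1.\end{cases}$$

These functions give the worst-case rate for moderate lower deviations.

**THEOREM 3.** *Consider one of the three cases and let $0<t<1$. If $0<\omega<w_*(t)$, there is $c=c(t,\omega)>0$ such that every process of that case with $\sigma>0$ and $b\,\mathbb E[Z]\le c\sigma^2$ satisfies*

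$$\mathbb P\big[Z\le t\,\mathbb E[Z]\big]\le\exp\Big(-\frac{\omega^2(\mathbb E[Z])^2}{2\sigma^2}\Big).\tag{6}$$

*If $\omega>w_*(t)$, then (6) fails along a sequence of i.i.d. examples of that case with $b\,\mathbb E[Z]/\sigma^2\to0$ and $\mathbb E[Z]/\sigma\to\infty$.*

**REMARK 1.** (i) In this regime, (4) corresponds to $\omega=1-t$. For centered summands, the Klein–Rio exponent is therefore optimal down to half of the mean, and at no lower level.

(ii) Since $\rho(\varepsilon)^2\le(1-\varepsilon)^2/2$, the value $\kappa'=1/2$ is admissible for every $\varepsilon$ in the symmetric case.

The upper bounds in both theorems come from one estimate on the Laplace transform. We state it for random vectors. It extends to countable classes by exhausting $\mathscr F$ with finite subclasses and using bounded convergence.

**THEOREM 4.** *Let $X_1,\dots,X_n$ be independent random vectors in $[-b,b]^N$. Put $Z=\max_{u\le N}|\sum_iX_{i,u}|$ and $\sigma^2=\max_{u\le N}\sum_i\operatorname{Var}X_{i,u}$. For all $\varepsilon,\delta\in(0,1)$ and $0<\lambda\le e^{-L/\delta}/b$,*

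$$\log\mathbb E\Big[e^{-\lambda(Z-(1-\varepsilon-\delta)\mathbb E[Z])}\Big]\le\big(\kappa_*(\varepsilon)+\delta\big)\frac{\lambda^2\sigma^2}2.\tag{7}$$

*Here one may always take $\kappa_*=\kappa_{\rm gen}$. One may take $\kappa_{\rm cen}$ if the $X_i$ are centered, and $\kappa_{\rm sym}$ if each $X_i$ has the same law as $-X_i$.*

Section 2 proves a Gaussian transportation inequality and applies it to smoothed maxima with deterministic offsets. Section 3 reduces Theorem 4 to such maxima. Section 4 constructs the extremal examples and completes the proofs of Theorems 2 and 3.

## 2. Entropy and transportation.

We begin with the elementary properties of the functions in (5).

**LEMMA 5.** *The function $\rho$ is convex, satisfies $0<\rho(\varepsilon)\le(1-\varepsilon)/\sqrt2$, and tends to $1/\sqrt2$ at $0$. The numbers $\varepsilon_0$ and $t_0$ are well defined and lie in $(0,1/2)$. In each of the three cases,*

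$$w_*(t)=\sup_{0<\varepsilon<1}\frac{1-\varepsilon-t}{\sqrt{\kappa_*(\varepsilon)}},\qquad0<t<1.\tag{8}$$

**PROOF.** We have $w'(t)=-(1-t^2)/(tw(t))<0$. The inequality $w''(t)>0$ reduces to the classical bound $-\log s>2(1-s)/(1+s)$ for $s=t^2\in(0,1)$. Since $w(t)\sim\sqrt2(1-t)$ near $1$, convexity gives $w(t)\ge\sqrt2(1-t)$. The bounds on $\rho$ and its limit follow, and $\rho$ is convex as a supremum of affine functions.

The tangent to $w$ at $t$ vanishes at $t+tw(t)^2/(1-t^2)$. By strict convexity this quantity is strictly increasing in $t$, and it runs continuously from $0$ to $1$. The tangent which vanishes at $1-\varepsilon$ is the line $t\mapsto(1-\varepsilon-t)/\rho(\varepsilon)$, and its point of contact is the unique maximizer in (5). This proves (8) in the symmetric case. The general case is immediate.

The convex function $\rho(\varepsilon)-(1-2\varepsilon)$ is negative near $0$ and positive on $[1/2,1)$, so it has exactly one zero $\varepsilon_0$. The corresponding tangent passes through $(1/2,1/2)$ with slope less than $-1$. It lies strictly below $w$ on $[1/2,1)$, whence $t_0<1/2$.

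It follows that $w_{\rm cen}$ is convex. Its supporting lines are the tangents to $w$ on $(0,t_0]$, which correspond to $\varepsilon\ge\varepsilon_0$, and the lines $t\mapsto(1-\varepsilon-t)/(1-2\varepsilon)$ for $0\le\varepsilon\le\varepsilon_0$. This is (8) in the centered case. $\square$

### 2.1. *A transportation inequality with a dilation.*

Fix $\varepsilon\in(0,1)$ and write $a=1-\varepsilon$ and $\rho=\rho(\varepsilon)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $H(\nu)$ be the relative entropy of a probability measure $\nu$ with respect to $\gamma$. If $\nu$ has a first moment, set

$$\mathcal T(\nu)=\inf\mathbb E\big|ag-\mathbb E[Y\mid g]\big|^2,$$

where the infimum runs over all couplings of $g\sim\gamma$ and $Y\sim\nu$. This is a barycentric transport cost in the sense of Gozlan, Roberto, Samson and Tetali [8].

The next result is related to Talagrand's inequality [20] and to its improvement for centered measures by Fathi [6]. We prove it by the doubling method of Lieb [13] and of Geng and Nair [7]. The use of doubling under a symmetry or centering constraint comes from the work of Nakamura and Tsuji [16] and of Courtade and Wang [5] on inequalities of Blaschke–Santaló type.

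**PROPOSITION 6.** *Every centered probability measure $\nu$ on $\mathbb R^d$ satisfies $\mathcal T(\nu)\le2\rho^2H(\nu)$.*

**PROOF.** Let $M$ be the supremum of $D=\mathcal T-2\rho^2H$ over centered measures. The independent coupling gives $\mathcal T\le d$ on this set, and $D(\gamma)\ge0$. Thus $0\le M\le d$.

*Step 1: the supremum is attained.* We first show that $\mathcal T$ is upper semicontinuous for the Wasserstein distance $W_1$. Let $\nu_k\to\nu$ in $W_1$ and let $(g,Y)$ be a coupling of $\gamma$ and $\nu$. On an extension of the probability space, take $Y_k\sim\nu_k$ with $\mathbb E|Y_k-Y|\to0$.

Fix a finite partition of $\mathbb R^d$ into sets of positive Gaussian measure, and let $\mathscr P$ be the $\sigma$-field generated by the cell containing $g$. Resampling $g$ inside its cell, independently of $Y_k$, gives a new coupling. It shows that

$$\mathcal T(\nu_k)\le a^2\,\mathbb E\big|g-\mathbb E[g\mid\mathscr P]\big|^2+\mathbb E\big|\mathbb E[ag-Y_k\mid\mathscr P]\big|^2.$$

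The last term converges to $\mathbb E|\mathbb E[ag-Y\mid\mathscr P]|^2$, which is at most $\mathbb E|ag-\mathbb E[Y\mid g]|^2$. The first term can be made arbitrarily small. Hence $\limsup\mathcal T(\nu_k)\le\mathcal T(\nu)$. As $H$ is lower semicontinuous, $D$ is upper semicontinuous.

Along a maximizing sequence, $H$ is bounded. So are the second moments, because

$$H(\nu)\ge\frac14\int|y|^2\,d\nu(y)-\frac d2\log2.$$

A subsequence therefore converges in $W_1$, and its limit is a centered maximizer.

*Step 2: doubling.* Let $\nu$ be a maximizer, let $Y_1,Y_2$ be independent with law $\nu$, and put $Y_\pm=(Y_1\pm Y_2)/\sqrt2$. Denote by $\nu_+$ the law of $Y_+$, and by $\nu_y$ the law of $Y_-$ given $Y_+=y$. Rotation invariance and the chain rule give

$$2H(\nu)=H(\nu_+)+\int H(\nu_y)\,d\nu_+(y).\tag{9}$$

Exchanging $Y_1$ and $Y_2$ shows that $\nu_y$ is symmetric for almost every $y$. By (9) it has finite entropy, so it is centered. We claim that

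$$2\mathcal T(\nu)\le\mathcal T(\nu_+)+\int\mathcal T(\nu_y)\,d\nu_+(y).\tag{10}$$

Fix $\delta>0$ and take a $\delta$-optimal coupling $(g_+,Y_+)$ for $\nu_+$. Given this pair, draw $(g_-,Y_-)$ from a $\delta$-optimal coupling for $\nu_{Y_+}$ which depends on $Y_+$ only. The cost is a Borel function of the coupling, so the Jankov–von Neumann selection theorem provides a universally measurable choice.

The vector $g_-$ is independent of $(g_+,Y_+)$. Hence $\mathbf g=(g_+,g_-)$ is standard Gaussian and $\mathbb E[Y_+\mid\mathbf g]=\mathbb E[Y_+\mid g_+]$. Moreover, $\mathbb E[Y_-\mid\mathbf g,Y_+]=\mathbb E[Y_-\mid g_-,Y_+]$. By Jensen's inequality,

$$\mathbb E\big|a\mathbf g-\mathbb E[(Y_+,Y_-)\mid\mathbf g]\big|^2\le\mathcal T(\nu_+)+\int\mathcal T(\nu_y)\,d\nu_+(y)+2\delta.$$

Apply the inverse orthogonal transformation to both vectors, and let $(g_1,g_2)$ be the image of $\mathbf g$. The left side becomes $\sum_{i=1}^2\mathbb E|ag_i-\mathbb E[Y_i\mid g_1,g_2]|^2$. Conditioning the $i$th term on $g_i$ shows that this is at least $2\mathcal T(\nu)$, and (10) follows.

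By (9) and (10), $2M\le D(\nu_+)+M$. Thus $\nu_+$ is again a maximizer.

*Step 3: Gaussian measures.* Iterating Step 2 produces maximizers which converge weakly to a centered Gaussian measure $\nu_\infty$, by the central limit theorem. Their second moments are constant, so the convergence holds in $W_1$. By Step 1, $\nu_\infty$ is a maximizer. In particular it has finite entropy, and its covariance has positive eigenvalues $t_1^2,\dots,t_d^2$.

In an eigenbasis, couple the $i$th coordinates of $g$ and $Y$ as a Gaussian pair with correlation $\min(1,a/t_i)$, independently over $i$. By (5),

$$\mathcal T(\nu_\infty)\le\sum_i(a-t_i)_+^2\le\rho^2\sum_i(t_i^2-1-2\log t_i)=2\rho^2H(\nu_\infty).$$

Hence $M\le0$. $\square$

### 2.2. *Smoothed maxima with offsets.*

For a random variable $W$ and $\lambda>0$, write

$$\Lambda_\lambda[W]=-\lambda^{-1}\log\mathbb E[e^{-\lambda W}],\qquad\Lambda_0[W]=\mathbb E[W].$$

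Let $J$ be a finite set with an involution $j\mapsto-j$. Given weights $\pi_j=\pi_{-j}>0$, real offsets $m_j$ and $\beta>0$, define

$$F_\alpha(s)=\frac1\beta\log\sum_{j\in J}\pi_j\,e^{\alpha\beta(s_j+m_j)},\qquad s\in\mathbb R^J,\quad\alpha\in\{a,1\}.\tag{11}$$

**COROLLARY 7.** *Let $(G_j)_{j\in J}$ be a centered Gaussian vector with $G_{-j}=-G_j$ and $\operatorname{Var}G_j\le\sigma^2$. Suppose that $p\ge q\ge0$, $p+q=1$ and*

$$a\,m_j\le p\,m_j+q\,m_{-j}\qquad\text{for all }j\in J.\tag{12}$$

*Then, for all $\lambda>0$,*

$$\mathbb E[F_a(G)]\le\Lambda_\lambda[F_1(G)]+\frac{\lambda\sigma^2}2\max(p-q,\rho)^2.$$

**PROOF.** Write $G_j=\langle z_j,g\rangle$ with $g\sim\gamma$, $z_{-j}=-z_j$ and $|z_j|\le\sigma$. The functions $f_\alpha(y)=F_\alpha((\langle z_j,y\rangle)_j)$ are convex and Lipschitz. Let $\nu$ be the probability measure proportional to $e^{-\lambda f_1}\gamma$, let $\bar y$ be its mean, and let $\nu_0$ be its centered translate. Then

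$$\Lambda_\lambda[F_1(G)]=\int f_1\,d\nu+\frac{H(\nu)}\lambda,\qquad H(\nu)=H(\nu_0)+\frac{|\bar y|^2}2.\tag{13}$$

Fix $\delta>0$. Proposition 6, applied to $\nu_0$, gives a coupling of $g$ with $Y\sim\nu$ such that the functions $y(g)=\mathbb E[Y\mid g]$ and $h(g)=ag-y(g)+\bar y$ satisfy

$$\mathbb E[h(g)]=0,\qquad\mathbb E|h(g)|^2\le2\rho^2H(\nu_0)+\delta.$$

Using the definition of $h$ at both $g$ and $-g$, we obtain

$$ag=p\,y(g)-q\,y(-g)+R,\qquad R=p\,h(g)-q\,h(-g)-(p-q)\bar y.$$

Put $r=\max(p-q,\rho)$. Since $h$ is centered,

$$\mathbb E|R|^2\le\mathbb E|h(g)|^2+(p-q)^2|\bar y|^2\le2r^2H(\nu)+\delta.$$

By (12), for every $j$,

$$a(\langle z_j,g\rangle+m_j)\le p\big(\langle z_j,y(g)\rangle+m_j\big)+q\big(\langle z_{-j},y(-g)\rangle+m_{-j}\big)+\sigma|R|.$$

Hölder's inequality and the symmetry of the weights then yield

$$f_a(g)\le pf_1(y(g))+qf_1(y(-g))+\sigma|R|.$$

By Jensen's inequality, $\mathbb E[f_1(y(\pm g))]\le\int f_1\,d\nu$. Taking expectations and letting $\delta\to0$, we get

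$$\mathbb E[F_a(G)]\le\int f_1\,d\nu+\sigma r\sqrt{2H(\nu)}\le\int f_1\,d\nu+\frac{H(\nu)}\lambda+\frac{\lambda\sigma^2r^2}2.$$

We conclude by (13). $\square$

**REMARK 2.** The three constants of Theorem 2 correspond to three ways of satisfying (12).

(i) If $m_j+m_{-j}\ge0$ for all $j$, take $p-q=a$. Then $\max(p-q,\rho)^2=\kappa_{\rm gen}(\varepsilon)$.

(ii) If $m_j\ge0$ for all $j$, take $p=\max(a,1/2)$. Then $p-q=(1-2\varepsilon)_+$, and we get $\kappa_{\rm cen}(\varepsilon)$.

(iii) If $m_j=m_{-j}\ge0$ for all $j$, take $p=q=1/2$. We get $\kappa_{\rm sym}(\varepsilon)$.

## 3. The left tail for bounded summands.

We shall cover the index set by small balls. Inside each ball, the supremum of the increments is replaced by its expectation, which becomes an offset $m_j$. Only the sums at the centers are replaced by Gaussian variables. The delicate point is to find a scale at which both replacements are accurate, uniformly in $N$.

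### 3.1. *Three auxiliary estimates.*

In this subsection, $X_1,\dots,X_n$ are independent *centered* vectors with finitely many coordinates, $S=\sum_iX_i$ and $\sigma^2=\max_u\operatorname{Var}S_u$.

We first describe how centered summands can imitate a nonnegative constant. For $M\ge2$, let $B_{i,k}$, for $i\le M$ and $k\le M^{M+1}$, be independent Bernoulli variables with mean $1/M$. Set

$$\zeta_k=\frac1M\sum_{i=1}^M\Big(B_{i,k}-\frac1M\Big).\tag{14}$$

Each $\zeta_k$ lies in $[-1/M,1-1/M]$, has variance at most $M^{-2}$, and equals each endpoint with probability at least $M^{-M}$. Hence, with probability at least $1-2e^{-M}$,

$$\max_k\zeta_k=1-1/M\quad\text{and}\quad\min_k\zeta_k=-1/M.\tag{15}$$

**LEMMA 8.** *Suppose that $|X_{i,u}|\le1$. Let $R=\max_u(S_u+c_u)$ with $c_u\ge0$. Then*

$$\log\mathbb E\big[e^{\theta(R-\mathbb E[R])}\big]\le\theta^2(\sigma^2+2\mathbb E[R])\qquad\text{for }|\theta|\le1/3.$$

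**PROOF.** When all the $c_u$ vanish, Klein and Rio [10, Lemma 3.4, Theorem 1.2 and (4.27)] bound the left side by $(\sigma^2+2\mathbb E[R])\theta^2/(2-3|\theta|)$ for $|\theta|<2/3$. This implies the claim in that case.

In general, take $\zeta$ independent of $S$, with $M\ge\max_uc_u$, and apply their bound to the centered sums $S_u+c_u\zeta_k$ indexed by $(u,k)$. As $M\to\infty$, the maximal variance tends to $\sigma^2$. By (15), the maximum tends to $R$ in probability while staying bounded. $\square$

The next lemma uses the standard interpolation argument for smoothed maxima; compare Chatterjee [2] and Chernozhukov, Chetverikov and Kato [3]. We need a version for Laplace transforms.

**LEMMA 9.** *Suppose that $|X_{i,u}|\le1$, and let $G$ be a centered Gaussian vector with the covariance of $S$. Let $F(s)=\beta^{-1}\log\sum_uc_ue^{\beta s_u}$, with $c_u>0$ and $0<\beta\le1$. Then*

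$$\big|\Lambda_\lambda[F(S)]-\Lambda_\lambda[F(G)]\big|\le L\beta^2\sigma^2\qquad\text{for }0\le\lambda\le\beta.$$

**PROOF.** By continuity we may assume that $\lambda>0$. Put $\varphi=e^{-\lambda F}$ and $p_u(s)=c_ue^{\beta(s_u-F(s))}$, and write $\langle h\rangle=\sum_up_uh_u$. Then

$$DF[h]=\langle h\rangle,\qquad D^2F[h,k]=\beta\big(\langle hk\rangle-\langle h\rangle\langle k\rangle\big),$$

$$D^3F[h,k,k]=\beta^2\big\langle(h-\langle h\rangle)(k-\langle k\rangle)^2\big\rangle.$$

Set $q_u=\varphi p_u$. Since $\lambda\le\beta\le1$, we have

$$|D^3\varphi(s)[h,k,k]|\le6\lambda\beta^2\sum_uq_u(s)k_u^2\quad\text{and}\quad q_u(s+h)\le e^3q_u(s)\tag{16}$$

whenever $\|h\|_\infty\le1$.

Take $G$ independent of the $X_i$, and let the $X_i'$ be further independent copies of the $X_i$. Put $W=\sqrt\theta\,S+\sqrt{1-\theta}\,G$ and $\psi(\theta)=\mathbb E[\varphi(W)]$. For $0<\theta<1$, Gaussian integration by parts gives

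$$2\psi'(\theta)=\sum_i\mathbb E\Big[\theta^{-1/2}D\varphi(W)[X_i]-D^2\varphi(W)[X_i',X_i']\Big].$$

Expand the $i$th term around $W_i=W-\sqrt\theta X_i$, which is independent of $(X_i,X_i')$. The first order term has mean zero, and the second order terms cancel in expectation. The remainders involve $D^3\varphi[X_i,X_i,X_i]$ and $D^3\varphi[X_i,X_i',X_i']$ on the segment from $W_i$ to $W$, with coefficients at most $1$. By (16), their expectations are bounded in absolute value by

$$L\lambda\beta^2\sum_u\mathbb E[q_u(W_i)]\,\mathbb E[X_{i,u}^2]\le Le^3\lambda\beta^2\sum_u\mathbb E[q_u(W)]\,\mathbb E[X_{i,u}^2].$$

Summing over $i$ and using $\sum_uq_u=\varphi$, we get $|\psi'|\le L\lambda\beta^2\sigma^2\psi$. It remains to integrate $(\log\psi)'$ over $(0,1)$. $\square$

We shall also use the following elementary fact. If $W$ is a sum of independent centered variables in $[-1,1]$ and has variance $s^2$, then

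$$s^2\le(\sqrt3\,s+1)\,\mathbb E|W|.\tag{17}$$

Indeed, Hölder's inequality gives $s^6\le(\mathbb E|W|)^2\,\mathbb E[W^4]$, and $\mathbb E[W^4]\le3s^4+s^2$.

Our last estimate is a routine consequence of Talagrand's minoration for Bernoulli processes [21, Section 6.4]. That result says the following. If $z_1,\dots,z_M\in[-1,1]^n$ have mutual Euclidean distances at least $r$, and the $\eta_i$ are independent random signs, then

$$\mathbb E\Big[\max_{k\le M}\sum_i\eta_iz_{k,i}\Big]\ge L^{-1}\min\big(r\sqrt{\log M},\,r^2\big).\tag{18}$$

**LEMMA 10.** *Suppose that $|X_{i,u}|\le1/2$. Put $E=\mathbb E[\max_u|S_u|]$ and $d(u,v)^2=\operatorname{Var}(S_u-S_v)$. If $r^2>LE$, then every set of $M$ indices with mutual distances at least $r$ satisfies $\log M\le L^2E^2/r^2$.*

**PROOF.** It suffices to show that $E\ge L^{-1}\min(r\sqrt{\log M},r^2)$ for all $r>0$ and $M\ge2$. If $r\le4$, apply (17) to the difference of two of the sums. This gives $2E\ge r^2/8$.

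If $r>4$, keep $M'=\min(M,\lfloor e^{r^2/16}\rfloor)$ of the indices. For each pair of them, $\sum_i(X_{i,u}-X_{i,v})^2$ is a sum of independent terms in $[0,1]$ with mean at least $r^2$. By Chernoff's bound, it is less than $r^2/2$ with probability at most $e^{-r^2/8}$. So, with probability at least $1/2$, the $M'$ vectors $(X_{i,u})_{i\le n}$ have mutual distances at least $r/\sqrt2$.

On this event we apply (18) conditionally, noting that $\log M'\ge\min(\log M,r^2/32)$. The symmetrization inequality $\mathbb E[\max_u|\sum_i\eta_iX_{i,u}|]\le2E$ (see [12, Lemma 6.3]) finishes the proof. $\square$

### 3.2. *Proof of Theorem 4.*

Rescale so that $b=1/4$. Let $T=\{\pm1,\dots,\pm N\}$ and $X_{i,-u}=-X_{i,u}$. Set

$$\mu_u=\sum_i\mathbb E[X_{i,u}],\qquad S_u=\sum_iX_{i,u}-\mu_u,\qquad m=\mathbb E[Z],\qquad A=m+\lambda\sigma^2.$$

Then $Z=\max_{u\in T}(S_u+\mu_u)$, $|\mu_u|\le m$ and $\mathbb E[\max_u|S_u|]\le2m$. The centered summands are bounded by $1/2$. Let $d$ be the pseudodistance of Lemma 10, and let $G$ be a centered Gaussian vector with the covariance of $S$.

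We shall prove that, for a large absolute constant $L_0$ and $0<\lambda\le e^{-L_0/\delta}$,

$$\Lambda_\lambda[Z]\ge(1-\varepsilon)m-\kappa_*(\varepsilon)\frac{\lambda\sigma^2}2-L\delta A.\tag{19}$$

The theorem follows on replacing $\delta$ by $\delta/(2L)$.

Suppose first that $\lambda\sigma<\delta$. By (17), $\lambda\sigma^2\le2m(\sqrt3\,\delta+\lambda)\le6\delta m$. Lemma 8, applied to $Z+m$, gives

$$\Lambda_\lambda[Z]\ge m-\lambda(\sigma^2+4m)\ge m-10\delta m,$$

so (19) holds. From now on we assume that $\lambda\sigma\ge\delta$. In particular, $m>0$.

*Step 1: a net with controlled Gaussian width.* Let $K=\lceil1/\delta\rceil$ and $\beta_l=2^l\lambda/\delta^2$ for $1\le l\le K$. If $L_0$ is large, then

$$\beta_K\le\delta\sqrt\lambda\le\delta/3.\tag{20}$$

Define $r^2=\delta m/\beta_K$, and let $T^\circ$ be a maximal subset of $T$ with mutual distances at least $r$. By (20), $r^2\ge m/\sqrt\lambda$, so Lemma 10 applies when $L_0$ is large. It gives $\log|T^\circ|\le Lm\beta_K/\delta$.

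Apply Lemma 9 for expectations, on $T^\circ$, with unit weights and parameter $\beta_K/\delta$. Using (20) again, we get

$$\mathbb E\Big[\max_{u\in T^\circ}G_u\Big]\le2m+\frac\delta{\beta_K}\log|T^\circ|+L\frac{\beta_K^2}{\delta^2}\sigma^2\le LA.$$

Talagrand's majorizing measure theorem [21, Theorem 2.10.1] provides sets $T_k\subset T^\circ$ with $|T_k|\le2^{2^k}$ such that

$$\max_{u\in T^\circ}\sum_{k\ge0}2^{k/2}d(u,T_k)\le L\,\mathbb E\Big[\max_{u\in T^\circ}G_u\Big]\le LA.\tag{21}$$

We may assume that $T_k=T^\circ$ from some index $k_1$ on. We then replace each $T_k$ by $T_k\cup(-T_k)$. This preserves (21), and now $|T_k|\le2\cdot2^{2^k}$.

*Step 2: choice of the scale.* For $u\in T^\circ$, let $k(u,l)$ be the least $k$ such that $\beta_l\,d(u,T_k)\le2^{k/2}$. If $k(u,l)=k\ge1$, then

$$1/\beta_l<2^{-(k-1)/2}d(u,T_{k-1}).$$

Since the $\beta_l$ form a geometric sequence, the sum of $1/\beta_l$ over all such $l$ is at most twice this bound. For $k=0$ we use $\sum_l1/\beta_l\le\delta^2/\lambda\le\lambda\sigma^2$. Therefore

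$$\sum_{l=1}^K\frac{2^{k(u,l)}}{\beta_l}\le\lambda\sigma^2+4\sum_{k\ge0}2^{k/2}d(u,T_k)\le LA.$$

Let $\tau$ be an index at which $S_u+\mu_u$ is maximal, and let $\tau^\circ$ be a point of $T^\circ$ nearest to $\tau$, with ties broken by a fixed rule. Take $u=\tau^\circ$ in the last inequality and then take expectations. Since $K\ge1/\delta$, there is a deterministic $l$ such that $\beta=\beta_l$ satisfies

$$\beta^{-1}\,\mathbb E\big[2^{k(\tau^\circ,l)}\big]\le L\delta A.\tag{22}$$

*Step 3: the offsets.* Let $J=\{(k,u):0\le k\le k_1,\ u\in T_k\}$, with the involution $-(k,u)=(k,-u)$. For $j=(k,u)$, write $S_j=S_u$ and $G_j=G_u$, and set

$$\ell_j=2^k,\qquad\pi_j=e^{-4\ell_j},\qquad D_j=\big\{v\in T:d(v,u)\le r+\sqrt{\ell_j}/\beta\big\},$$

$$R_j=\max_{v\in D_j}(S_v+\mu_v)-S_u,\qquad m_j=\mathbb E[R_j].$$

We have $S_j+R_j\le Z$ for every $j$. By Step 2, there is a random index $\hat\jmath$ with $\tau\in D_{\hat\jmath}$ and $\ell_{\hat\jmath}=2^{k(\tau^\circ,l)}$. It satisfies

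$$Z=S_{\hat\jmath}+R_{\hat\jmath},\qquad\beta^{-1}\mathbb E[\ell_{\hat\jmath}]\le L\delta A.\tag{23}$$

Since $u\in D_j$, we have $\mu_u\le m_j\le m$. Thus $m_j+m_{-j}\ge0$ in all cases, and $m_j\ge0$ in the centered case. In the symmetric case we also have $m_{-j}=m_j$, because $D_{-j}=-D_j$. So the offsets satisfy the relevant condition of Remark 2.

Apply Lemma 8 to $R_j+m$, the maximum of the sums $S_v-S_u$ shifted by the nonnegative numbers $\mu_v+m$. As $\beta r^2\le\delta m$ and $\beta\le\delta/3$,

$$\log\mathbb E\big[e^{\pm\beta(R_j-m_j)}\big]\le\beta^2\big(2r^2+2\ell_j/\beta^2+4m\big)\le2\ell_j+6\beta\delta m.$$

Moreover, $\sum_je^{-2\ell_j}\le2\sum_{k\ge0}(2e^{-2})^{2^k}\le1$. Hence the variables

$$\Delta_\pm=\frac1\beta\log\sum_j\pi_je^{\pm\beta(R_j-m_j)}$$

satisfy

$$\mathbb E\big[e^{\beta\Delta_\pm}\big]\le e^{6\beta\delta m}.\tag{24}$$

*Step 4: comparison with the smoothed maxima.* Let $a=1-\varepsilon$, and define $F_a$ and $F_1$ by (11). Since $R_{\hat\jmath}-m_{\hat\jmath}\le\Delta_++4\ell_{\hat\jmath}/\beta$, we have

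$$F_a(S)\ge a(S_{\hat\jmath}+m_{\hat\jmath})-4\ell_{\hat\jmath}/\beta\ge aZ-a\Delta_+-8\ell_{\hat\jmath}/\beta.$$

By (23), (24) and Jensen's inequality,

$$\mathbb E[F_a(S)]\ge am-L\delta A.\tag{25}$$

In the other direction, $S_j+m_j\le Z-(R_j-m_j)$ for all $j$, so $F_1(S)\le Z+\Delta_-$. Define $\lambda'$ by $1/\lambda=1/\lambda'+1/\beta$. As $\lambda/\beta\le\delta^2/2$, we have $0<\lambda'\le(1+\delta)\lambda\le\beta$. Hölder's inequality gives

$$\mathbb E[e^{-\lambda Z}]\le\mathbb E\big[e^{-\lambda'F_1(S)}\big]^{\lambda/\lambda'}\,\mathbb E\big[e^{\beta\Delta_-}\big]^{\lambda/\beta}.$$

By (24), this implies

$$\Lambda_\lambda[Z]\ge\Lambda_{\lambda'}[F_1(S)]-6\delta m.\tag{26}$$

Lemma 9 applies to $F_1$, and also to $F_a$ after multiplying the summands by $a$. By (20), the error is at most $L\delta\lambda\sigma^2$ in both cases. We now use (26) and Lemma 9, then Corollary 7 with Remark 2, and finally Lemma 9 and (25):

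$$\begin{aligned}\Lambda_\lambda[Z]&\ge\Lambda_{\lambda'}[F_1(G)]-L\delta A\\&\ge\mathbb E[F_a(G)]-\kappa_*(\varepsilon)\lambda'\sigma^2/2-L\delta A\\&\ge am-\kappa_*(\varepsilon)\lambda\sigma^2/2-L\delta A.\end{aligned}$$

This is (19). $\square$

## 4. Extremal examples.

Two mechanisms can make the supremum of a centered process small. The first is the contraction of many Gaussian coordinates at once, and it produces the function $w$. The second is the displacement of a single coordinate. It becomes effective when the variables (14) add a large constant $m$ to the upper envelope of the process and almost nothing to its lower envelope. The supremum then behaves like $\max(g_0+m,-g_0)$ with $g_0$ standard normal, and this variable has a Gaussian left tail down to $m/2$. The linear part of $w_{\rm cen}$ between $t_0$ and $1/2$ is obtained by combining the two mechanisms.

**PROPOSITION 11.** *Consider one of the three cases and let $0<t<1$. There are examples $Z_m$, $m\ge1$, of that case, with i.i.d. variables and finite classes, and numbers $t_m\to t$, such that*

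$$\sigma_m\to1,\qquad\mathbb E[Z_m]\sim m,\qquad m\,b_m\to0$$

*and*

$$\liminf_{m\to\infty}m^{-2}\log\mathbb P\big[Z_m\le t_m\mathbb E[Z_m]\big]\ge-w_*(t)^2/2.\tag{27}$$

**PROOF.** Call $U$ a *limit variable* for a given case if it is the limit in law of i.i.d. examples of that case, with finite classes, along which $\mathbb E[Z]\to\mathbb E[U]$, $\sigma\to1$ and $b\to0$. It suffices to find limit variables $U_m$ and numbers $y_m\sim tm$ such that

$$\mathbb E[U_m]\sim m,\qquad\log\mathbb P[U_m<y_m]\ge-w_*(t)^2m^2/2-o(m^2).\tag{28}$$

Indeed, by the portmanteau theorem we can then choose $Z_m$ with $\mathbb P[Z_m<y_m]\ge\frac12\mathbb P[U_m<y_m]$, and with $b_m$, $|\sigma_m-1|$ and $|\mathbb E[Z_m]-\mathbb E[U_m]|$ all at most $m^{-2}$.

Let $g_0$ and $g$ be independent and standard Gaussian in $\mathbb R$ and $\mathbb R^d$, respectively.

*The general case.* The scalar summands $\eta_i/\sqrt n+m/n$, with independent signs $\eta_i$, show that $U_m=|g_0+m|$ is a limit variable. On the event

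$$|g_0+(1-t)m|\le1\tag{29}$$

we have $U_m\le tm+1$. This event has log-probability $-(1-t)^2m^2/2+o(m^2)$, which gives (28).

*A family of centered limit variables.* Let $\alpha,\alpha',c\ge0$ with $\alpha^2+\alpha'^2=1$. We claim that

$$U=\alpha|g|+\max(\alpha'g_0+c,\,-\alpha'g_0)\tag{30}$$

is a limit variable for the centered case, and for the symmetric case if $c=0$.

Let $V_n$ be a finite symmetric $1/n$-net of the unit sphere of $\mathbb R^d$. Let the pairs $(\eta_i,\eta_i')$ be independent and uniform on $\{-1,1\}^d\times\{-1,1\}$. Independently, take $B_{i,k}$ as in (14) with $M=n$. For $v\in V_n$ and $k\le n^{n+1}$, set

$$X_{i,(v,k)}=\frac{\alpha\langle v,\eta_i\rangle+\alpha'\eta_i'}{\sqrt n}+\frac cn\Big(B_{i,k}-\frac1n\Big),\qquad i\le n.$$

These vectors are i.i.d. and centered, and they are symmetric if $c=0$. As $n\to\infty$, we have $b\to0$ and $\sigma\to1$. Since $V_n$ is symmetric,

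$$Z=\alpha\max_{v\in V_n}\Big\langle v,\frac1{\sqrt n}\sum_i\eta_i\Big\rangle+\max_k\Big|\frac{\alpha'}{\sqrt n}\sum_i\eta_i'+c\,\zeta_k\Big|.$$

By the central limit theorem and (15), $Z$ converges in law to $U$. The second moments are bounded, so the means converge too. This proves the claim.

*The centered case with $t\ge1/2$.* Take $\alpha=0$ and $c=m$ in (30). Then $\mathbb E[U_m]\sim m$, and on the event (29) we have $U_m\le\max(t,1-t)m+1=tm+1$. This gives (28).

*The remaining cases.* Write $\omega=w_*(t)$. There are $s\in(0,1)$ and $\theta\in(0,1]$ such that

$$(t,\omega)=\theta\,\big(s,w(s)\big)+(1-\theta)\big(\tfrac12,\tfrac12\big).$$

In the symmetric case, and in the centered case with $t\le t_0$, take $s=t$ and $\theta=1$. In the centered case with $t_0<t<1/2$, take $s=t_0$. In (30), choose

$$\alpha^2=\frac{\theta w(s)}\omega,\qquad\alpha'^2=\frac{1-\theta}{2\omega},\qquad c=(1-\theta)m,\qquad d=\big\lceil(\theta m/\alpha)^2\big\rceil.$$

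Then $\alpha^2+\alpha'^2=1$, and $c=0$ when $\theta=1$. Moreover,

$$U_m=\alpha|g|+c/2+\alpha'|g_0+\alpha'\omega m|,\qquad\mathbb E[U_m]=m+O(1).$$

On the event $\{|g|\le s\sqrt d,\ |g_0+\alpha'\omega m|\le1\}$, we have $U_m\le tm+O(1)$. By Cramér's theorem for chi-square variables, the log-probability of this event is

$$-\frac{d\,w(s)^2+\alpha'^2\omega^2m^2}2+o(m^2)=-\frac{\omega m^2}2\Big(\theta w(s)+\frac{1-\theta}2\Big)+o(m^2)=-\frac{\omega^2m^2}2+o(m^2).$$

This gives (28). $\square$

**REMARK 3.** In the symmetric examples, each summand can be split into $d$ summands carrying one random sign each. Hence $\kappa_{\rm sym}$ and $w_{\rm sym}$ remain optimal among Rademacher processes with deterministic coefficients.

### 4.1. *Proof of Theorem 2.*

For (i), let $\delta=\varepsilon(\kappa'-\kappa_*(\varepsilon))/2$. The function $\kappa_*$ is convex with values in $[0,1]$, so $\kappa_*(\varepsilon-\delta)\le\kappa_*(\varepsilon)+\delta/\varepsilon$. Hence $\kappa_*(\varepsilon-\delta)+\delta\le\kappa'$.

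Put $C'=e^{L/\delta}$ and apply Theorem 4 with $\varepsilon-\delta$ in place of $\varepsilon$. By Markov's inequality,

$$\mathbb P\Big[Z\le(1-\varepsilon)\mathbb E[Z]-\frac{\kappa'\lambda\sigma^2}2-\frac x\lambda\Big]\le e^{-x}\qquad\text{for }0<\lambda\le\frac1{C'b}.$$

The choice $1/\lambda=\sigma\sqrt{\kappa'/(2x)}+C'b$ yields (3).

For (ii), note first that

$$\sup_{0<t<1}\frac{1-\varepsilon-t}{w_*(t)}\ge\sqrt{\kappa_*(\varepsilon)}.$$

In the general case, let $t\to0$. In the symmetric case, this is (5). In the centered case, use $t=1/2$ together with the inequality $w_{\rm cen}\le w$, which follows from (8).

So if $\kappa'<\kappa_*(\varepsilon)$, there are $t\in(0,1)$ and $\omega>w_*(t)$ with $t<1-\varepsilon-\omega\sqrt{\kappa'}$. Take the examples of Proposition 11 and $x=\omega^2m^2/2$. For any fixed $C'$, the threshold in (3) equals $m(1-\varepsilon-\omega\sqrt{\kappa'}+o(1))$, which exceeds $t_m\mathbb E[Z_m]$ for large $m$. By (27), the probability in (3) is then at least $\exp(-w_*(t)^2m^2/2-o(m^2))$. This is larger than $e^{-x}$ for large $m$. $\square$

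### 4.2. *Proof of Theorem 3.*

Let $0<\omega<w_*(t)$. By (8), we can choose $\varepsilon,\delta\in(0,1)$ with

$$1-\varepsilon-\delta-t\ge\omega\sqrt{\kappa_*(\varepsilon)+\delta}.$$

Put

$$\lambda=\frac{(1-\varepsilon-\delta-t)\,\mathbb E[Z]}{(\kappa_*(\varepsilon)+\delta)\,\sigma^2}.$$

If $b\,\mathbb E[Z]\le\delta e^{-L/\delta}\sigma^2$, this value is allowed in (7), and Markov's inequality gives (6).

If $\omega>w_*(t)$, choose $t'<t$ with $w_*(t')<\omega$, which is possible by continuity. The examples of Proposition 11 at level $t'$ violate (6) for all large $m$. $\square$

Two points are left open. We have not decided whether $\kappa_{\rm cen}(\varepsilon)$ and $\kappa_{\rm sym}(\varepsilon)$ are themselves admissible. Also, our constant $C'$ is much larger than the one in Theorem 1. Its exponential size comes from the choice of scale in Section 3.2, and we do not know its true order as $\kappa'$ approaches the infimum.

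## REFERENCES

[1] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[2] CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

[3] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[4] CORDERO-ERAUSQUIN, D., FRADELIZI, M. and MAUREY, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

[5] COURTADE, T. A. and WANG, E. (2025). Generalized Blaschke–Santaló-type inequalities, without symmetry restrictions. arXiv:2509.08998.

[6] FATHI, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. arXiv:1806.06389.

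[7] GENG, Y. and NAIR, C. (2014). The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inform. Theory* **60** 2087–2104.

[8] GOZLAN, N., ROBERTO, C., SAMSON, P.-M. and TETALI, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* **273** 3327–3405.

[9] KLEIN, T. (2002). Une inégalité de concentration à gauche pour les processus empiriques. *C. R. Math. Acad. Sci. Paris* **334** 501–504.

[10] KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[11] LATAŁA, R. and OLESZKIEWICZ, K. (2005). Small ball probability estimates in terms of width. *Studia Math.* **169** 305–314.

[12] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[13] LIEB, E. H. (1990). Gaussian kernels have only Gaussian maximizers. *Invent. Math.* **102** 179–208.

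[14] MASSART, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

[15] MOURTADA, J. (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

[16] NAKAMURA, S. and TSUJI, H. (2024). A generalized Legendre duality relation and Gaussian saturation. arXiv:2409.13611.

[17] PAOURIS, G. and VALETTAS, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46** 1441–1454.

[18] RIO, E. (2002). Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 1053–1057.

[19] TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

[20] TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

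[21] TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.
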